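# A DIRECT PROOF OF THE SURROGATE GAP THEOREM

Claude

*Autonomous unpublished manuscript*

This note gives a three-sentence proof of Greenberg and Pierskalla's theorem on detecting surrogate gaps. The proof needs neither compactness nor continuity, and it allows the resource vector to dominate, rather than equal, a convex combination of the resources used by the surrogate solutions. The same averaging step shows that the surrogate bound is quasiconvex. It also extends the gap theorem to nondecreasing quasiconcave surrogate functions.

---

LET $X$ be any set, let $f$ be a real function on $X$, let $g$ map $X$ into $E^m$, and fix $b^0\in E^m$. The program of interest is

$$P:\quad \max f(x):\ g(x)\le b^0,\ x\in X.$$

Vector inequalities are componentwise, and juxtaposition of vectors denotes the inner product. Each multiplier in $\Lambda=\{\lambda\ge 0:\sum_{i=1}^m\lambda_i=1\}$ gives a surrogate program

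$$S(\lambda):\quad \max f(x):\ \lambda g(x)\le \lambda b^0,\ x\in X.$$

Write $F(\lambda)$ for its supremum, with $\sup\emptyset=-\infty$. Every point feasible in $P$ is feasible in every $S(\lambda)$. The vector $b^0$ is *in a gap* if there is no $\mu\in\Lambda$ for which $P$ and $S(\mu)$ have a common solution.

GLOVER<sup>[3]</sup> introduced surrogate constraints for 0-1 programs, and GREENBERG AND PIERSKALLA<sup>[7]</sup> developed the general theory. I take their main result to be their Theorem 2, which recognizes a gap from the solutions of a single surrogate program. Let $C(\lambda)$ be the convex hull of $\{g(y): y \text{ solves } S(\lambda)\}$. The theorem states:

> *If $b^0\in C(\lambda)$ for some $\lambda\in\Lambda$, then either a solution of $S(\lambda)$ solves $P$, or $b^0$ is in a gap.*

Their proof is by cases and contradiction, and they refer to BELLMORE, GREENBERG, AND JARVIS<sup>[1]</sup> for the corresponding Lagrangian argument. Surrogate duality was developed further by GLOVER<sup>[4]</sup> and, through quasi-conjugate functions, by Greenberg and Pierskalla.<sup>[8]</sup> A closely related idea underlies the multiplier searches of Banerjee, Karwan, and DYER,<sup>[2]</sup> which are reviewed by MÜLLER ET AL.<sup>[10]</sup> These searches stop when no multiplier excludes all the surrogate solutions found so far.

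The proof below is direct, and it is the simplest one I know. The original is already elementary, and its convexity step is the contrapositive of the one used here. The gain lies in removing the argument around that step, together with the hypotheses that turn out to be unnecessary.

### THE BASIC ARGUMENT

THE ONLY fact required is that the least of finitely many numbers does not exceed any weighted average of them. In place of $b^0\in C(\lambda)$, assume the weaker condition that some point of $C(\lambda)$ is at most $b^0$. Written out, this says that there are solutions $y_1,\dots,y_k$ of $S(\lambda)$ and weights $\alpha_j\ge0$, with sum 1, such that

$$\sum_{j=1}^k\alpha_j\,g(y_j)\le b^0. \tag{1}$$

**THEOREM 1.** *Let $\lambda\in\Lambda$, and suppose some point of $C(\lambda)$ is at most $b^0$. If $x$ solves both $P$ and $S(\mu)$ for some $\mu\in\Lambda$, then $x$ solves $S(\lambda)$.*

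*Proof.* Among the points $y_j$ in (1), let $y$ minimize $\mu g(y_j)$, so that

$$\mu g(y)\le\sum_j\alpha_j\,\mu g(y_j)\le\mu b^0 .$$

Thus $y$ is feasible in $S(\mu)$, and $f(x)\ge f(y)=F(\lambda)$. Since $x$ is feasible in $P$, it is feasible in $S(\lambda)$, and therefore solves it. ∎

This contains the quoted theorem in full. If $b^0$ is not in a gap, then such an $x$ exists by definition, and it is a solution of $S(\lambda)$ that solves $P$.

For comparison, the proof in reference 7 fixes a solution of $P$ and divides into cases according to whether it solves $S(\lambda)$. In the second case it derives a strict inequality of objective values and supposes that a successful multiplier exists. It then shows that this multiplier excludes every solution of $S(\lambda)$, extends the exclusion to all of $C(\lambda)$, and reaches a contradiction. Here one point is selected and one comparison of objective values is made. The auxiliary sets $B_\gamma(\lambda)$, $B(\lambda)$, and $B$ of that paper are not needed, nor are its standing assumptions that $X$ is compact and that $P$ has a solution.

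The companion result, Corollary 2.1 of reference 7, shortens as well. Define the optimal response

$$f^*(b)=\sup\{f(x):g(x)\le b,\ x\in X\}.$$

It is nondecreasing and satisfies $f^*[g(y)]\ge f(y)$ for all $y\in X$. Recall that a function is *quasiconcave* if its value at a convex combination of finitely many points is at least the least of its values at those points.

**COROLLARY 1.1.** *If some point of $C(\lambda)$ is at most $b^0$ and $f^*$ is quasiconcave, then every solution of $P$ solves $S(\lambda)$.*

*Proof.* A solution $x$ of $P$ is feasible in $S(\lambda)$, and (1) gives

$$f(x)=f^*(b^0)\ge f^*\Big[\sum_j\alpha_jg(y_j)\Big]\ge\min_j f^*[g(y_j)]\ge\min_j f(y_j)=F(\lambda).\qquad ∎$$

So there is no gap in this case, provided $P$ has a solution. The original corollary also assumes that $\lambda$ minimizes $F$, that $f^*$ is closed, and that the sets $B_\gamma$ are closed. None of these assumptions is used here. The condition on $C(\lambda)$ goes with the argument above; for sufficient conditions stated in terms of $f$, $g$, and $X$, see LUENBERGER.<sup>[9]</sup>

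### CONSEQUENCES FOR $F(\lambda)$

THE EXPRESSION $\mu(b-b^0)$ is affine in $\mu$ as well as in $b$, so the average may be taken in either variable. Taking it in both shows that the gap theorem and the quasiconvexity of $F$ (Theorem 5 of reference 7) come from a single inequality.

**THEOREM 2.** *Let $y_1,\dots,y_k\in X$ and $\mu^1,\dots,\mu^l\in\Lambda$. Let $b$ be a convex combination of the $g(y_j)$, and let $\mu$ be a convex combination of the $\mu^i$. If $\mu b\le\mu b^0$, then*

$$\min_j f(y_j)\le\max_i F(\mu^i).$$

*Proof.* The nonpositive number $\mu(b-b^0)$ is a weighted average of the $kl$ numbers $\mu^i[g(y_j)-b^0]$, so one of them is nonpositive. For that pair, $y_j$ is feasible in $S(\mu^i)$, and $f(y_j)\le F(\mu^i)$. ∎

**COROLLARY 2.1.** *$F$ is quasiconvex on $\Lambda$.*

*Proof.* Let $\mu$ lie between $\mu^1$ and $\mu^2$. With $k=1$, Theorem 2 gives $f(y)\le\max[F(\mu^1),F(\mu^2)]$ for every $y$ feasible in $S(\mu)$. Take the supremum over $y$. ∎

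**COROLLARY 2.2.** *If arbitrary points $y_1,\dots,y_k$ of $X$ satisfy (1) for some weights, then $F(\mu)\ge\min_j f(y_j)$ for all $\mu\in\Lambda$. In particular, if some point of $C(\lambda)$ is at most $b^0$, then $\lambda$ minimizes $F$.*

*Proof.* Take $l=1$ in Theorem 2. For the last assertion, the $y_j$ solve $S(\lambda)$, so each $f(y_j)$ equals $F(\lambda)$. ∎

Allowing arbitrary points detects more gaps. Take $X=\{0,1,2\}$, $f(x)=x$, $b^0=(0,0)$, and

$$g(0)=(0,0),\qquad g(1)=(1,-1),\qquad g(2)=(-1,1). \tag{2}$$

The only feasible point of $P$ is $0$. The unique solution of $S(\lambda)$ is $2$ when $\lambda_1\ge\lambda_2$, and $1$ otherwise. Hence no $C(\lambda)$ contains a point that is at most $b^0$, and Theorem 1 does not apply. However, the points $1$ and $2$ with equal weights satisfy (1). Corollary 2.2 then gives $F\ge1>f(0)$ throughout $\Lambda$, which exhibits the gap.

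Under compactness and continuity assumptions, the bound of Corollary 2.2 is exact. This is the separation principle behind the searches of references 2 and 10 and the duality of reference 8. It is included to show that the averaging step loses nothing, and it is not used in any other proof here.

**THEOREM 3.** *Suppose that $X\subset E^n$ is compact, $f$ is upper semicontinuous, $g$ is continuous, and $P$ is feasible. Then $\inf_\Lambda F$ is the maximum of $\min_j f(y_j)$ over all finite families in $X$ that satisfy (1) for some weights.*

*Proof.* Put $t=\inf_\Lambda F$. By Corollary 2.2, it suffices to find such a family in the compact set $Y=\{x\in X:f(x)\ge t\}$. Each $S(\mu)$ has a nonempty compact feasible set, and hence a solution, which lies in $Y$.

The convex hull $K$ of the compact set $g(Y)$ is nonempty and compact (reference 11, Theorem 17.2). Suppose it misses $D=\{b:b\le b^0\}$. Two disjoint nonempty closed convex sets, one of them bounded, can be strongly separated (reference 11, Corollary 11.4.2). So there is $\mu\ne0$ with

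$$\min_{b\in K}\mu b>\sup_{b\in D}\mu b.$$

Finiteness of the right side forces $\mu\ge0$, and we may scale $\mu$ into $\Lambda$. The right side is then $\mu b^0$, so no point of $Y$ is feasible in $S(\mu)$. This contradicts the first paragraph. Hence $K$ meets $D$, which gives the required family. ∎

### A GENERALIZATION

NONLINEAR multiplier functions were studied by GOULD,<sup>[5]</sup> and nonlinear surrogates in reference 7 and by GREENBERG.<sup>[6]</sup> For a function $\varphi$ from $E^m$ to the extended reals, consider

$$S(\varphi):\quad \max f(x):\ \varphi[g(x)]\le\varphi(b^0),\ x\in X.$$

The proof of Theorem 1 uses only two properties of the function $b\mapsto\mu b$, and it carries over to any function having them. I claim no priority for this extension.

**THEOREM 1′.** *Suppose some point of $C(\lambda)$ is at most $b^0$, and let $\varphi$ be nondecreasing and quasiconcave. If $x$ solves both $P$ and $S(\varphi)$, then $x$ solves $S(\lambda)$.*

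*Proof.* Among the points $y_j$ in (1), let $y$ minimize $\varphi[g(y_j)]$, so that

$$\varphi[g(y)]\le\varphi\Big[\sum_j\alpha_jg(y_j)\Big]\le\varphi(b^0).$$

Thus $y$ is feasible in $S(\varphi)$, and $f(x)\ge f(y)=F(\lambda)$. Since $x$ is feasible in $S(\lambda)$, it solves it. ∎

A gap detected by Theorem 1 therefore cannot be closed by any nondecreasing quasiconcave surrogate. In particular, it cannot be closed by a sum of nondecreasing concave functions of the individual constraints.

Quasiconcavity cannot simply be omitted. Keep $X$, $b^0$, and the constraints (2), but set $f(0)=0$ and $f(1)=f(2)=1$. For $\lambda=(\tfrac12,\tfrac12)$, the solutions of $S(\lambda)$ are $1$ and $2$, so $b^0\in C(\lambda)$. With $\varphi(b)=\max(b_1,b_2)$, the program $S(\varphi)$ is $P$ itself. Its solution, $0$, does not solve $S(\lambda)$.

### CONCLUDING SUMMARY

THE GAP THEOREM rests on one observation. If solutions of one surrogate program satisfy the original constraints on average, then every other linear surrogate admits at least one of them. Choosing that solution proves the theorem directly, with no topological assumptions. Averaging over multipliers instead gives the quasiconvexity of $F$, and the choice remains available for every nondecreasing quasiconcave surrogate.
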